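# Stochastic Shortest Path with Adversarial Costs via a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial stochastic shortest path (SSP) problem, an agent must reach a goal state in each of $K$ episodes while the costs vary arbitrarily and the transitions are unknown. Rosenberg and Mansour proved that their algorithm SSP-O-REPS3 has regret of order $\sqrt K$ with high probability when costs are strictly positive. We give a short, self-contained proof of this theorem for the same algorithm and parameters. One nonnegative supermartingale controls both the randomness of the trajectory and the error of the learned model. The proof uses no intervals, no variance bounds and no reduction to a finite horizon. It also gives a sharper bound and shows that the algorithm's forced exploration can be dropped.

## 1 Introduction

Stochastic shortest path (SSP) is the standard model of goal-oriented reinforcement learning. An agent moves in a Markov decision process (MDP) and pays for every step until it arrives at a goal. Rosenberg and Mansour [2021] introduced the adversarial version, in which each episode has its own cost function. Their main theorem treats unknown transitions and bounds the regret, with high probability, by
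$$\widetilde O\Big(\frac{D|S|}{c_{\min}}\sqrt{|A|K}+\frac{D^2|S|^2|A|}{c_{\min}^2}\Big),$$
where $D$ is the SSP-diameter and $c_{\min}$ is the smallest cost.

The difficulty is that episodes have no length limit, and a policy that is fast in the learned model may be slow in reality. The original proof cuts time into intervals of bounded cost and uses forced exploration to make the model accurate throughout each interval. It then bounds the variance of every interval by optional stopping. Several concentration arguments are needed to pass between expected and realized quantities.

In this paper we replace all of these steps by one multiplicative argument, and our contribution has three parts. First, we prove an inequality that compares the cost of any learner with the forecasts of any sequence of models (Lemma 1). It requires neither accurate models nor proper policies, and follows from completing a square and telescoping a product. Second, we deduce the theorem by counting. Finally, we observe that the proof never benefits from forced exploration. Removing it and retuning the learning rate improves both terms of the bound.

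**Related work.** Planning in SSPs goes back to Bertsekas and Tsitsiklis [1991]. Regret under non-adversarial costs was first studied by Tarbouriech et al. [2020] and Cohen et al. [2020], and the original proof imports its interval analysis and several lemmas from the latter. Tarbouriech et al. [2021] and Chen et al. [2021a] later bounded the total variance directly in terms of the total cost, again for non-adversarial costs. Here the concavity of a potential does the job of that variance bound.

For adversarial costs, mirror descent on occupancy measures is due to Zimin and Neu [2013], and its extension to unknown transitions to Rosenberg and Mansour [2019]. Chen et al. [2021b] found the minimax rate for SSP with known transitions. With unknown transitions, Chen and Luo [2021] obtained the leading term $\widetilde O(|S|\sqrt{|A|DT_\star K})$, where $T_\star\le D/c_{\min}$ is the expected time of the best policy. Their proof combines a loop-free reduction, skewed occupancy measures, a law of total variance and the regret theorem of Cohen et al. [2020]. Chen et al. [2022] use a stacked discounted approximation and dilated bonuses instead. Both works analyze different algorithms. The recent minimax bound of Li and Tsuchiya [2026] concerns finite horizons.

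Our technique has three precedents. Bounding a product of fair bets goes back to Ville [1939]. Hellinger-type changes of measure were used by Foster and Krishnamurthy [2021] for bandits, and by Wang et al. [2024], together with variance bounds, for finite-horizon MDPs. Lee and Oh [2025] absorb variance terms into a quadratic correction of the value function. To our knowledge, Lemma 1 and its use here are new. The algorithm, the mirror descent calculation and the idea of valuing a "bad" state at $D$ are taken from Rosenberg and Mansour [2021]. The doubling argument follows Jaksch et al. [2010].

## 2 Preliminaries

An instance has a finite state set $S$, a finite action set $A$, an initial state $s_0\in S$ and a goal $g\notin S$. The transition function $P(\cdot\mid s,a)$ is a distribution on $S^+=S\cup\{g\}$. As in the original analysis we take $|A|\ge2$; a lone action can be duplicated without changing the regret.

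Episode $k$ starts at $s_0$ and lasts until $g$ is reached. Its cost function $c_k:S\times A\to[0,1]$ may depend on all earlier episodes, and is shown to the learner when the episode is over.

**Proper Policies.** A stationary policy $\pi$ is *proper* if it reaches $g$ almost surely from every state. Let $T^\pi(s)$ be its expected time to the goal from $s$, and $J_k^\pi(s)$ its expected cost under $c_k$. Both vanish at $g$. The SSP-diameter is $D=\max_s\min_{\pi\text{ proper}}T^\pi(s)$, and we assume that a proper policy exists.

**Learning Formulation.** We number the steps $t=1,2,\dots$ across episodes. In step $t$, which lies in episode $k(t)$, the learner plays $a_t$ in state $s_t$, moves to $s'_t$ and pays $\ell_t=c_{k(t)}(s_t,a_t)$. The regret is
$$R_K=\sum_t\ell_t-J^\star,\qquad J^\star=\min_{\pi\text{ proper}}\sum_{k=1}^KJ_k^\pi(s_0),$$
with $R_K=\infty$ if some episode never ends. Let $\pi^\star$ attain the minimum.

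**Assumption 1.** *There is $c_{\min}>0$ with $c_k(s,a)\ge c_{\min}$ for all $k,s,a$.*

Write $\tau=D/c_{\min}$, so that $1\le D\le\tau$. Comparing $\pi^\star$ with the fastest policy from $s_0$ gives $c_{\min}KT^{\pi^\star}(s_0)\le J^\star\le DK$. Thus
$$J^\star\le DK,\qquad T^{\pi^\star}(s_0)\le\tau.\tag{1}$$

**Occupancy Measures.** For $q:S\times A\times S^+\to[0,\infty)$, let $q(s,a)$ and $q(s)$ be its marginals, and let $\langle q,c\rangle=\sum_{s,a}q(s,a)c(s,a)$. The occupancy measure of a proper policy records its expected number of transitions $(s,a,s')$ from $s_0$. Its total mass is the policy's expected time, $\langle q,c\rangle$ is its expected cost, and it satisfies
$$q(s)=\mathbb I\{s=s_0\}+\sum_{x,a}q(x,a,s)\qquad\text{for all }s\in S.\tag{2}$$

## 3 Approximate Transition Function

We begin with an arbitrary learner. Suppose that the history before step $t$, including $c_{k(t)}$, determines a transition function $\widetilde P_t$ (the *model*) and a function $W_t:S^+\to[0,\tau]$ (the *potential*). Let $\mathbb E_t$ denote expectation given this history. Let $\widetilde{\mathbb E}_t$ be the same expectation with $s'_t$ drawn from $\widetilde P_t(\cdot\mid s_t,a_t)$ instead. Set $w_0=0$ and
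$$w_t=W_t(s_t'),\qquad u_t=\widetilde{\mathbb E}_t[\ell_t+w_t],\qquad h_t^2=\sum_{s'\in S^+}\Big(\sqrt{P(s'\mid s_t,a_t)}-\sqrt{\widetilde P_t(s'\mid s_t,a_t)}\Big)^2.$$

Think of $u_t$ and $w_t$ as forecasts of the remaining cost just before and just after step $t$. The next lemma says that the learner pays only for upward revisions $(u_t-w_{t-1})_+$ of the forecast and for the squared Hellinger errors $h_t^2$.

**Lemma 1.** *Fix $B\ge\tau$. With probability at least $1-\delta$, for every integer $T\geq 1$ such that the learner takes at least $T$ steps,*
$$\sum_{t\le T}\ell_t\le\Big(1+\frac{2\tau}B\Big)\sum_{t\le T}(u_t-w_{t-1})_++36B\sum_{t\le T}h_t^2+6B\log\frac1\delta .$$

The ratio $(B+\ell_t+w_t)/(B+u_t)$ has mean one under the model, and the logarithms of these ratios nearly telescope. The square root of the ratio has slightly smaller mean. This slack absorbs the first-order effect of using the wrong model and leaves only $h_t^2$. The proof is in Appendix A.

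## 4 Unknown Transition Function

We now recall SSP-O-REPS3. It is given $D$, $c_{\min}$, a confidence level $\delta\in(0,1)$, a learning rate $\eta>0$ and an integer threshold $\Phi\ge0$.

Time is divided into *epochs*. Let $N^e(s,a)$ and $N^e(s,a,s')$ count the visits before epoch $e$, and let $N_+^e=\max\{N^e,1\}$. Epoch $e$ ends when the episode ends, or when the count of the pair $(s,a)$ just played is at least $2N^e(s,a)$. The latter event is a *doubling*. Put
$$\bar P_e(s'\mid s,a)=\frac{N^e(s,a,s')}{N^e_+(s,a)},\qquad\beta_e(s,a)=\frac{\log(|S||A|N_+^e(s,a)/\delta)}{N_+^e(s,a)} .$$
The confidence set $\mathcal P_e$ consists of the transition functions $P'$ that satisfy, at every $(s,a,s')$,
$$|P'-\bar P_e|\le4\sqrt{\bar P_e\beta_e}+28\beta_e.\tag{3}$$

Episode $k$, with first epoch $e$, opens with an online mirror descent (OMD) update. Let $\Delta_k$ be the polytope of all $q\ge0$ that satisfy (2), have total mass at most $\tau$, and factor as $q(s,a,s')=q(s,a)P'(s'\mid s,a)$ for some $P'\in\mathcal P_e$. Starting from $q_0\equiv1$ and $c_0\equiv0$, the algorithm sets
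$$q_k=\arg\min_{q\in\Delta_k}\ \eta\langle q,c_{k-1}\rangle+\mathrm{KL}(q\|q_{k-1}),\qquad \mathrm{KL}(q\|y)=\sum\Big(q\log\frac qy-q+y\Big).$$
It then writes $q_k(s,a,s')=q_k(s)\pi_k(a\mid s)P_k(s'\mid s,a)$ with $P_k\in\mathcal P_e$.

Let $\widetilde T_k$ and $\widetilde J_k$ be the expected time and the expected $c_k$-cost of $\pi_k$ under $P_k$. We set both to $\infty$ at states with $q_k(s)=0$. By (2), the pair $(\pi_k,P_k)$ never enters these states from the others. A state $s$ is *bad* if $\widetilde T_k(s)\ge\tau$. It is *unknown* while some action has been played there fewer than $\Phi$ times.

The *optimistic fast policy* $\widetilde\pi^f_e$ and its model $\widetilde P_e^f\in\mathcal P_e$ jointly minimize the expected time to the goal from every state. Call this time $\widetilde T^f_e$. If $P\in\mathcal P_e$, then both $q_k$ and this pair exist; the latter solves a finite SSP planning problem, since each row of $\mathcal P_e$ ranges over a polytope. Otherwise, any undefined choice may be made arbitrarily.

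In episode $k$ the learner takes *OMD steps*, drawn from $\pi_k$, until it is in a bad state, it is in an unknown state, or a doubling has occurred. It then *switches* for the rest of the episode. After the switch it plays the least played action in unknown states (a *forced step*), and follows the current $\widetilde\pi_e^f$ elsewhere (a *fast step*).

The second bound below is Theorem 3 of Rosenberg and Mansour [2021], with the logarithmic factors stated in their Appendix I.

**Theorem 1.** *Let $\lambda=\log(\tau|S||A|)$ and $L=\log(K\tau|S||A|(1+\Phi)/\delta)$. Under Assumption 1, with probability at least $1-\delta$, SSP-O-REPS3 with $\eta=\sqrt{6\lambda/K}$ completes all episodes and satisfies*
$$R_K\le O\Big(\tau\sqrt{K\lambda}+|S|\sqrt{D\tau|A|K}\,L+\tau|S|^2|A|L^2+D|S||A|\Phi\Big).$$
*In particular, for the original threshold $\Phi=\Theta\big(\frac{D|S|}{c_{\min}^2}\log\frac{D|S||A|}{\delta c_{\min}}\big)$,*
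$$R_K\le O\Big(\frac{D|S|}{c_{\min}}\sqrt{|A|K}\log\frac{KD|S||A|}{\delta c_{\min}}+\frac{D^2|S|^2|A|}{c_{\min}^2}\log^2\frac{KD|S||A|}{\delta c_{\min}}\Big).$$
*This is $\widetilde O\big(\frac{D|S|}{c_{\min}}\sqrt{|A|K}\big)$ when $K\ge D^2|S|^2|A|/c_{\min}^2$.*

The proof, in Appendix B, applies Lemma 1 once to the whole run. The potential is the model's cost-to-go before the switch and the optimistic time-to-go after it. By the Bellman equations, the forecast can rise only at the start of an episode, at a forced step or after a doubling. The rises of the first kind sum to at most $\sum_k\langle q_k,c_k\rangle$, which OMD controls, and the others are few. The squared errors form harmonic sums, so they grow only polylogarithmically with time. This also forces every episode to end.

## 5 Discussion

**Forced exploration.** The threshold $\Phi$ enters the proof only as a cost, so it may be set to zero.

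**Corollary 1.** *Under Assumption 1, with $\Phi=0$ and $\eta=\min\{1,\sqrt{\tau\lambda/(DK)}\}$, with probability at least $1-\delta$,*
$$R_K\le O\Big(D|S|\sqrt{\frac{|A|K}{c_{\min}}}\,L+\frac{D|S|^2|A|}{c_{\min}}L^2\Big).$$

This improves the two terms of the original bound by factors of $1/\sqrt{c_{\min}}$ and $D/c_{\min}$. The leading term is that of Chen and Luo [2021] with $T_\star$ replaced by $D/c_{\min}$. Their leading term remains better when $T_\star$ is known to be smaller.

**Scope.** Like the original theorem, ours assumes that $D$ is known. Like the original analysis, it uses the exact optimistic fast policy. We do not treat the computational shortcut in Appendix G.2 of that paper, whose model may lie outside $\mathcal P_e$. Apart from the Bellman equations, the analysis uses only the three textbook facts in Appendix C.

## Appendix A: Proofs for Section 3

*Proof of Lemma 1.* Let
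$$X_t=\sqrt{\frac{B+\ell_t+w_t}{B+u_t}}.$$
Then $\widetilde{\mathbb E}_t[X_t^2]=1$. Also $0<X_t\le\sqrt3$, because $\ell_t\le1\le B$ and $w_t\le\tau\le B$.

Fix the history and the action $a_t$. Let $p$ and $\widetilde p$ be the true and the model law of the next state. Put $y=X_t-1\le1$ and $z=\sqrt p-\sqrt{\widetilde p}$, both functions of the next state. Since $2ab\le a^2/2+2b^2$,
$$py=\widetilde p\,y+2\sqrt{\widetilde p}\,yz+yz^2\le\widetilde p\,\Big(y+\frac{y^2}2\Big)+3z^2=\widetilde p\,\frac{X_t^2-1}2+3z^2 .$$
Sum over next states, and write $m=\widetilde{\mathbb E}_t[(1+X_t^2)/2\mid a_t]\ge\frac12$. This gives
$$\mathbb E_t[X_t\mid a_t]\le m+3h_t^2\le m\,e^{6h_t^2}.$$
The action has the same law under both expectations, so $\mathbb E_t[X_te^{-6h_t^2}]\le\mathbb E_t[m]=1$. Hence $\prod_{t\le T}X_te^{-6h_t^2}$, held constant once all episodes have ended, is a nonnegative supermartingale. By Fact 1, with probability at least $1-\delta$, for all $T$,
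$$\sum_{t\le T}\log X_t^2\le12\sum_{t\le T}h_t^2+2\log\frac1\delta.\tag{4}$$

On the other hand,
$$\log X_t^2=\log\frac{B+\ell_t+w_t}{B+w_t}+\log\frac{B+w_t}{B+w_{t-1}}-\log\frac{B+u_t}{B+w_{t-1}} .$$
We use $1-1/x\le\log x\le x-1$. The first logarithm is at least $\ell_t/(B+2\tau)$, and the third is at most $(u_t-w_{t-1})_+/B$. The second telescopes to $\log(1+w_T/B)\ge0$. Substitute these bounds in (4) and multiply by $B+2\tau\le3B$. ∎

## Appendix B: Analysis of SSP-O-REPS3 (proofs for Section 4)

### B.1 Notation

Let $\Omega$ be the event that $P\in\mathcal P_e$ for every epoch $e$, and let $L_T=\log(|S||A|T/\delta)$.

Define $V_k=D$ on bad states and $V_k=\widetilde J_k$ elsewhere. On bad states $\widetilde J_k\ge c_{\min}\widetilde T_k\ge D$, and elsewhere $\widetilde J_k\le\widetilde T_k<\tau$. Therefore
$$0\le V_k\le\min\{\widetilde J_k,\tau\}.\tag{5}$$
For a step $t$ in episode $k$ and epoch $e$, we choose
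$$(\widetilde P_t,W_t)=\begin{cases}(P_k,\ V_k)&\text{on OMD steps,}\\ (\widetilde P^f_e,\ \min\{\widetilde T_e^f,D\})&\text{after the switch.}\end{cases}$$
In both cases $\widetilde P_t\in\mathcal P_e$, because OMD steps occur only in the first epoch of an episode. On $\Omega$ we have $\widetilde T^f_e\le D$, since $P$ is a candidate in its minimization.

### B.2 Confidence sets

**Lemma 2.** *We have $\Pr[\Omega]\ge1-2\delta/3$. On $\Omega$, $\sum_{t\le T}h_t^2\le O(|S|^2|A|L_T^2)$ for all $T$.*

*Proof.* View the successors of each pair $(s,a)$ as an i.i.d. sequence drawn in advance. Fix $(s,a,s')$ and a count $n$, and let $p,\bar p,\beta$ be the corresponding values of $P,\bar P_e,\beta_e$. If $n=0$, then (3) holds because $28\beta>1$. If $n\ge1$, Fact 2 gives $|\sqrt p-\sqrt{\bar p}|\le2\sqrt\beta$ except with probability $2(\delta/(|S||A|n))^4$. This inequality implies $|p-\bar p|\le4\sqrt{\bar p\beta}+4\beta$, and hence (3). There are at most $2|S|^2|A|$ triples, so the total failure probability is at most $4\delta|A|^{-3}\sum_nn^{-4}\le2\delta/3$.

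Now let $p'$ be any probability satisfying (3), and put $x=|\sqrt{p'}-\sqrt{\bar p}|$. Then
$$\tfrac12x\big(\sqrt{\bar p}+x\big)\le x\big(\sqrt{p'}+\sqrt{\bar p}\big)=|p'-\bar p|\le4\sqrt{\bar p\beta}+28\beta,$$
which forces $x\le8\sqrt\beta$. On $\Omega$ this applies to both $P$ and $\widetilde P_t$, so $h_t^2\le256|S^+|\beta_e(s_t,a_t)$. At the $j$-th visit to a pair, the doubling rule gives $N_+^e\ge j/2$, and so $\beta_e\le2L_T/j$. Summing over all pairs and all $j\le T$ proves the claim. ∎

### B.3 Bounding the revisions

**Lemma 3.** *On $\Omega$, for all $T$,*
$$\sum_{t\le T}(u_t-w_{t-1})_+\le\sum_{k\le k(T)}\langle q_k,c_k\rangle+2D|S||A|(\Phi+1+\log_2T).$$

*Proof.* Let $M$ be the transition matrix of $(\pi_k,P_k)$ restricted to $S$. By (2), the row vector $x=(q_k(s))_{s\in S}$ satisfies $x=\mathbf 1_{s_0}+xM$. Iterating gives $x\ge\sum_{i\ge0}\mathbf 1_{s_0}M^i$, which is the vector of expected visits. With (5), this yields $V_k(s_0)\le\widetilde J_k(s_0)\le\langle q_k,c_k\rangle$.

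The Bellman equations, together with (5) and $c_k\le1$, give
$$u_t\le\widetilde J_k(s_t)=V_k(s_t)\ \text{ on OMD steps},\qquad u_t\le\widetilde T_e^f(s_t)\le D\ \text{ on fast steps}.$$
Assign each step $t$ to the first case that applies.

1. *The step is forced, or directly follows a doubling in the same episode.* It comes after the switch, so $u_t\le1+D\le2D$. Each state-action pair accounts for at most $\Phi$ forced steps and $1+\log_2T$ doublings.

2. *The step opens episode $k$, or directly follows an OMD step.* It is then an OMD step, or a fast step caused by $s_t$ being bad. Either way $u_t\le V_k(s_t)$. This is at most $\langle q_k,c_k\rangle$ if the step opens the episode, and equals $w_{t-1}$ otherwise.

3. *The step is fast, and follows a fast or forced step of the same epoch.* Then $u_t\le\widetilde T_e^f(s_t)=w_{t-1}$.

These cases are exhaustive. Since $w_{t-1}\ge0$, summing them proves the lemma. ∎

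### B.4 OMD analysis

**Lemma 4.** *Suppose that $\Omega$ holds and all episodes end. Then $Q=\sum_{k=1}^K\langle q_k,c_k\rangle$ satisfies*
$$(1-\eta/2)\,Q\le J^\star+2\tau\lambda/\eta.$$

*Proof.* By (1), the occupancy measure $q^\star$ of $\pi^\star$ lies in every $\Delta_k$. The iterate $q_{k+1}$ is the KL projection of $q_ke^{-\eta c_k}$ onto $\Delta_{k+1}$; for $k=K$ we define it without projecting. For $k\geq 1$, Fact 3 and $e^{-x}\le1-x+x^2/2$ (for $x\ge0$) give
$$\begin{aligned}\mathrm{KL}(q^\star\|q_{k+1})-\mathrm{KL}(q^\star\|q_k)&\le\eta\langle q^\star,c_k\rangle+\langle q_k,e^{-\eta c_k}-1\rangle\\&\le\eta\langle q^\star,c_k\rangle-\eta(1-\eta/2)\langle q_k,c_k\rangle.\end{aligned}$$
After summing over $k$, it remains to show that $\mathrm{KL}(q^\star\|q_1)\le2\tau\lambda$.

Since $q_1$ is the projection of the all-ones vector, Fact 3 bounds this divergence by $\psi(q^\star)-\psi(q_1)$, where $\psi(q)=\sum(q\log q-q)$. The mass of $q^\star$ lies in $[1,\tau]$, so $\psi(q^\star)\le\tau\log\tau-1$. Let $d\le(|S||A|)^2$ be the number of coordinates. The tangent bound $x-x\log x\le x\log d+1/d$ gives $-\psi(q_1)\le\tau\log d+1$. The two bounds add up to $\tau\log(\tau d)\le2\tau\lambda$. ∎

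### B.5 Proof of Theorem 1

Apply Lemma 1 with confidence $\delta/3$ and
$$B=\tau+\frac{\sqrt{D\tau K}}{|S|\sqrt{|A|}\,L}.$$
By Lemmas 2 and 3, with probability at least $1-\delta$, the event $\Omega$ holds and every step $T$ that the learner takes satisfies
$$c_{\min}T\le\sum_{t\le T}\ell_t\le\Big(1+\frac{2\tau}B\Big)\sum_{k\le k(T)}\langle q_k,c_k\rangle+O\big(B|S|^2|A|L_T^2+D|S||A|\Phi\big).\tag{6}$$

We first bound $T$. Let $Z=e^L\ge2$. Since $\langle q_k,c_k\rangle\le\tau$ and $B\le3\tau K$, the right side of (6) is $O(Z^2\log^2(ZT))\le O(Z^2\sqrt{ZT})$. As $1/c_{\min}\le Z$, it follows that $T\le O(Z^7)$. So all episodes end, and $L_T\le O(L)$.

Now let $T$ be the last step, and subtract $J^\star$ from (6). By (1),
$$\Big(1+\frac{2\tau}B\Big)Q-J^\star\le3(Q-J^\star)_++\frac{2\tau DK}B .$$
With our choice of $B$ we obtain, for any learning rate,
$$R_K\le3(Q-J^\star)_++O\Big(|S|\sqrt{D\tau|A|K}\,L+\tau|S|^2|A|L^2+D|S||A|\Phi\Big).\tag{7}$$
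For $\eta=\sqrt{6\lambda/K}$, Lemma 4 and $Q\le\tau K$ give $Q-J^\star\le3\tau\sqrt{K\lambda}$. This proves the first bound.

For the original threshold, $L\le O(\log(K\tau|S||A|/\delta))$ and $D|S||A|\Phi\le O(\tau^2|S|^2|A|L)$. The second bound follows because $D\le\tau$ and $\lambda\le L$. ∎

*Proof of Corollary 1.* For $\eta\le1$ we have $(1-\eta/2)^{-1}\le1+\eta\le2$. Lemma 4 and (1) then give
$$Q-J^\star\le\eta DK+4\tau\lambda/\eta\le5\sqrt{D\tau K\lambda}+4\tau\lambda.$$
Substitute this in (7) with $\Phi=0$. ∎

## Appendix C: Standard inequalities

**Fact 1** (Ville [1939]). *A nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.*

**Fact 2** (Chernoff bound). *If $\bar p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then for every $x>0$,*
$$\Pr\big[n(\sqrt{\bar p}-\sqrt p)^2>x\big]\le2e^{-x}.$$
This is the relative entropy form $\Pr[n\,\mathrm{kl}(\bar p,p)>x]\le2e^{-x}$ [Hoeffding, 1963, Theorem 1], combined with the fact that relative entropy dominates squared Hellinger distance.

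**Fact 3** (Pythagorean inequality; see Cesa-Bianchi and Lugosi [2006, Lemma 11.3]). *Let $\hat q$ minimize $\mathrm{KL}(\cdot\|y)$ over a closed convex set of nonnegative vectors. Every $q$ in that set with $\mathrm{KL}(q\|y)<\infty$ satisfies*
$$\mathrm{KL}(q\|\hat q)\le\mathrm{KL}(q\|y)-\mathrm{KL}(\hat q\|y).$$
This is the first-order optimality condition at $\hat q$ in the direction of $q$, so it remains valid when some coordinates vanish.
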